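\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\thh}{\hat{\btheta}}
\newcommand{\Lstar}{L(\btheta^*)}
\newcommand{\yb}{\bar y}
\newcommand{\newth}[1]{\btheta_{\mathrm{new}}(#1)}
\newcommand{\dto}{\xrightarrow{\mathrm d}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\par\nobreak\noindent\ignorespaces}
\newtheorem{theorem}{Theorem}

\title{\bf Blind Random Search with Noisy Measurements:\\
Exact Rates, Limit Laws, and the Critical Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind random search can be run on noisy loss measurements by comparing running
averages through a vanishing acceptance threshold. In low dimensions, the
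suboptimality gap after $k$ iterations has so far been known only to be at most
a constant times $\sqrt{\log k/k}$. We determine the exact almost sure constant
and identify a critical size of the threshold. Above that size, which covers all
thresholds analyzed previously, the logarithm of the gap, suitably normalized,
has a uniform limiting distribution under a mild condition on the sampling
distribution. Below it, the gap has the smaller exact order $(k\log k)^{-1/2}$ in
probability, and with no threshold it has a Gamma limit. We also show that almost
sure convergence and the high-dimensional Weibull limit require no threshold.
\end{abstract}

\section{Introduction}

When a loss function can only be measured, and no gradient is available, one of
the simplest ways to minimize it is to sample candidate points independently and
keep the best one. This is blind random search \cite[Chap.~2]{spall2003}. Noise
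makes it uncertain which point is best. The usual remedies are to average
repeated measurements and to require a candidate to win by a positive margin.
Convergence results for methods of this kind go back to Devroye
\cite{devroye1976}. They include methods that use no margin but store and
remeasure earlier points \cite[Sec.~10]{devroye2002}.

Zhou and Jiang \cite{zhoujiang2026} introduced a version that stores one point
and its running average. Its threshold at iteration $k$ is about
$c\sigma\sqrt{\log k/k}$, where $\sigma$ is the noise scale. For $c>2\sqrt2$ they
showed that the true loss is eventually monotone, and deduced almost sure
convergence. Zhou and Spall \cite{zhouspall2026} then obtained rates, which depend
on the dimension $p$ and the growth exponent $\gamma$ of the loss. For $p>2\gamma$
they proved a Weibull limit for the suboptimality gap. For $p\le2\gamma$ they
proved that the upper limit of the gap divided by $\sqrt{\log k/k}$ is at most
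$2c\sigma$. Their simulations lie far below this bound. We know of no matching
lower bound or limit law in this regime, which includes quadratic losses in up to
four dimensions.

This paper gives both. For $p\le2\gamma$ and every $c\ge0$, the upper limit equals
the positive part of $c\sigma-s\sqrt{2-p/\gamma}$, where $s^2$ is the noise
variance. When this difference is positive, acceptances are rare, and each one
reduces the gap by a power of $\log k$. The result is a uniform limit law on a
logarithmic scale. When the difference is negative, the gap is of order
$(k\log k)^{-1/2}$, a factor $\log k$ below the earlier bound, and for $c=0$ it has
a Gamma limit. The proofs do not rely on monotonicity of the true loss. They show
that the stored average is nearly monotone, and then compute the selection bias
of an accepted candidate to first order.

Our results concern this particular algorithm, which spends about $k^2/2$
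measurements on $k$ iterations. Methods that allocate measurements adaptively
among many stored points achieve better rates per measurement
\cite{carpentier2015}.

Section~II recalls the algorithm, and Section~III states and proves the results.
Section~IV applies them to the photovoltaic model of \cite{zhouspall2026}.
Section~V concludes.

\section{The Algorithm}

The aim is to minimize $L$ over $\Theta\subseteq\R^p$ from measurements
$y(\btheta)=L(\btheta)+\epsilon$. The algorithm is that of
\cite{zhoujiang2026,zhouspall2026}, except that we allow every $c\ge0$ in
\[
 \tau_k:=c\sigma\sqrt{\log(k+1)/k}.
\]
\begin{enumerate}
\item \textbf{Initialization:} Choose $k_0\ge1$ and a point $\thh_{k_0}$,
independently of all candidates and noise. Let $\yb(\thh_{k_0})$ be the mean of
$k_0$ measurements there.
\item \textbf{Search step ($k=k_0,k_0+1,\ldots$):} Draw $\newth{k+1}$, and let
$\yb(\newth{k+1})$ be the mean of $k+1$ fresh measurements at this candidate.
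\begin{itemize}
\item If $\yb(\newth{k+1})<\yb(\thh_k)-\tau_k$, the candidate is accepted. It
becomes $\thh_{k+1}$ and keeps its average.
\item Otherwise $\thh_{k+1}=\thh_k$. One more measurement $y$ is taken there, and
$\yb(\thh_{k+1})=[k\yb(\thh_k)+y]/(k+1)$.
\end{itemize}
\end{enumerate}
For $c=0$, the algorithm needs no knowledge of $\sigma$.

\section{Almost Sure Convergence and Rates}

Let $\btheta^*$ minimize $L$, and write
\[
 X_k:=L(\thh_k)-\Lstar,\qquad U_j:=L(\newth j)-\Lstar,\qquad
 r_k:=\sqrt{\log k/k}.
\]
Assumptions A1--A4 are those of \cite{zhouspall2026}. Assumption A5 is used for
one conclusion only, namely \eqref{eq:uniform}.

\smallskip\noindent\textbf{A1} \emph{(Separation).}
$\inf\{L(\btheta):\btheta\in\Theta,\ \|\btheta-\btheta^*\|\ge r\}>\Lstar$ for each
$r>0$.

\smallskip\noindent\textbf{A2} \emph{(Noise).} The noise terms are i.i.d.\ with
mean zero, and $\E e^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all
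$\lambda\in\R$, where $\sigma>0$. We denote their variance by $s^2$, so that
$s\le\sigma$.

\smallskip\noindent\textbf{A3} \emph{(Reachability).} The candidates are
independent of each other and of the noise, and $\inf_j\Prob(U_j<\eta)>0$ for
each $\eta>0$.

\smallskip\noindent\textbf{A4} \emph{(Growth and sampling).} There are
$\gamma,\mu,a,\eta_0>0$ with the following properties.
(i)~$L(\btheta)-\Lstar\ge\mu\|\btheta-\btheta^*\|^\gamma$ whenever
$L(\btheta)-\Lstar<\eta_0$.
(ii)~The candidates are identically distributed and, with $\alpha:=p/\gamma$,
\[
 F(\eta):=\Prob(U_j<\eta)=a\eta^\alpha(1+o(1)),\qquad\eta\downarrow0.
\]

\noindent\textbf{A5} \emph{(Remainder).} The term $o(1)$ in A4(ii) is
$O(|\log\eta|^{-\kappa})$ for some $\kappa>0$.

\smallskip
For example, A4 and A5 hold with $\gamma=2$ if A1 holds, $L$ is $C^3$ near an
interior minimizer with positive definite Hessian, and the common sampling
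density is positive and H\"older continuous there.

The first theorem removes the condition $c>2\sqrt2$ from
\cite[Thm.~1]{zhoujiang2026}. Its proof also supplies the estimates on which the
rates rest.

\begin{theorem}[Almost sure convergence]\label{thm:as}
Under A1--A3, for every $c\ge0$, almost surely $L(\thh_k)\to\Lstar$,
$\yb(\thh_k)\to\Lstar$, and $\thh_k\to\btheta^*$.
\end{theorem}

\begin{proof}
Here and below, estimates are asserted for sufficiently large indices, and $C$ is
a positive constant that may change from line to line. Statements about sample
paths hold almost surely, and their constants may be random. Put
\[
 \ell_k:=\log k,\qquad\delta_k:=\ell_k^{-1/4},\qquad\omega_k:=\ell_k^{-2/5}.
\]

\proofpart{Part I: Noise in the stored average}
Give the initial point the index $k_0$, with $U_{k_0}:=X_{k_0}$. Let $\xi_j$ be the
mean noise in the first $j$ measurements at point $j$, and set
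\[
 V_j:=U_j+\xi_j,\qquad Y_k:=\yb(\thh_k)-\Lstar,\qquad A_j:=Y_{j-1}-\tau_{j-1}.
\]
Candidate $j$ is accepted exactly when $V_j<A_j$, and we then call $j$ an
acceptance time. Let $I_k$ be the index of the point $\thh_k$. Let $e_j$ be the
noise of the extra measurement taken if candidate $j$ is rejected; we draw $e_j$
whether or not it is used. With
$R_k:=\sum_{k_0<j\le k}e_j\mathbf 1\{V_j\ge A_j\}$, we have, as in
\cite[eq.~(2)]{zhoujiang2026},
\begin{equation}\label{eq:decomp}
 k(Y_k-X_k)=T\xi_T+R_k-R_T,\qquad T=I_k.
\end{equation}
By A2, $\Prob(|\xi_j|>2\sigma r_j)\le2j^{-2}$, so eventually
$|\xi_j|\le2\sigma r_j$. The decision on candidate $j$ does not involve $e_j$, so
$\exp(\lambda R_k-\lambda^2\sigma^2k/2)$ is a supermartingale. The maximal
inequality gives
\[
 \Prob\Bigl(\max_{j\le k}|R_j|>k\omega_kr_k\Bigr)
 \le2\exp\bigl(-\ell_k^{1/5}/(2\sigma^2)\bigr),
\]
which is summable along $k=2^n$. The Borel--Cantelli lemma and
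\eqref{eq:decomp} yield
\begin{equation}\label{eq:noise}
 \max_{j\le k}|R_j|=O(k\omega_kr_k),\qquad Y_k-X_k=O(r_k).
\end{equation}

\proofpart{Part II: Near monotonicity}
Let $\tilde Y_k:=Y_k-R_k/k$. A rejection gives
$(k+1)\tilde Y_{k+1}=k\tilde Y_k+X_k$. An acceptance gives $Y_{k+1}<Y_k$ and
$R_{k+1}=R_k$, hence $(k+1)\tilde Y_{k+1}\le k\tilde Y_k+Y_k$. By
\eqref{eq:noise}, in both cases $\tilde Y_{k+1}\le\tilde Y_k+Cr_k/k$. For each
candidate $j$, either $Y_j=V_j$ or $Y_{j-1}\le V_j+\tau_{j-1}$. Summing from $j$ or
from $j-1$, we obtain
\begin{equation}\label{eq:mono}
 Y_k\le V_j+c\sigma r_j+C\omega_jr_j+C\sum_{i=j}^k\frac{r_i}i
 \qquad\text{for all }k\ge j.
\end{equation}

\proofpart{Part III: Convergence}
Since $\sum_{i\ge j}r_i/i=O(r_j)$, it follows that
\begin{equation}\label{eq:oracle}
 X_k\le U_j+Cr_j\qquad\text{for all }k\ge j.
\end{equation}
By A3 and the second Borel--Cantelli lemma, $\liminf_jU_j=0$. Thus $X_k\to0$. Then
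\eqref{eq:noise} gives $Y_k\to0$, and A1 gives $\thh_k\to\btheta^*$.
\end{proof}

To state the rates, define for $p\le2\gamma$
\[
 \beta:=s\sqrt{2-\alpha},\qquad b:=c\sigma-\beta,\qquad
 \lambda_k:=\frac{\beta}{s^2}\sqrt{k\log k}.
\]
The selection bias of a candidate accepted at time $k$ turns out to be about
$-\beta r_k$, so $br_k$ is the part of the threshold that this bias does not
cancel. Every $c\ge\sqrt2$ gives $b>0$. We write $x_+:=\max\{x,0\}$, and $G$ denotes
a Gamma variable with density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$.

\begin{theorem}[Exact rates and limit laws]\label{thm:rates}
Assume A1--A4, $s>0$, and $X_{k_0}>0$ almost surely. Let $c\ge0$.

\smallskip\noindent\emph{(i) Suboptimality gap.} If $p>2\gamma$, then
$\Prob((ak)^{1/\alpha}X_k>x)\to e^{-x^\alpha}$ for $x>0$. If $p\le2\gamma$, then
\begin{equation}\label{eq:limsup}
 \limsup_{k\to\infty}\frac{X_k}{\sqrt{\log k/k}}
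 =\bigl(c\sigma-s\sqrt{2-p/\gamma}\bigr)_+\qquad\text{a.s.}
\end{equation}

\noindent\emph{(ii) Small thresholds.} Let $p<2\gamma$ and $b<0$, and put
$\rho:=(\beta/b)^2$. For every $x>0$,
\begin{equation}\label{eq:tight}
 \limsup_{k\to\infty}\Prob(\lambda_kX_k\le x)\le\rho^\alpha\Prob(G\le x),\qquad
 \limsup_{k\to\infty}\Prob(\lambda_kX_k>x)\le\rho^\alpha\Prob(G>x/\sqrt\rho).
\end{equation}
Hence $X_k$ has exact order $(k\log k)^{-1/2}$ in probability. If $c=0$, then
$\rho=1$ and
\begin{equation}\label{eq:gamma}
 s^{-1}\sqrt{(2-p/\gamma)\,k\log k}\;X_k\dto G.
\end{equation}

\noindent\emph{(iii) Large thresholds.} Let $p\le2\gamma$ and $b>0$. Put $\nu:=1$ if
$p<2\gamma$ and $\nu:=1/3$ if $p=2\gamma$. For $k\ge3$ define $Z_k$ by
\[
 X_k=\sqrt{\log k/k}\;(\log k)^{-\nu Z_k}.
\]
For every $x\in[0,1]$,
\begin{equation}\label{eq:logavg}
 \lim_{K\to\infty}\frac1{\log K}\sum_{k=k_0+2}^K\frac{\mathbf 1\{Z_k\le x\}}k=x
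 \qquad\text{a.s.}
\end{equation}
If A5 also holds, then
\begin{equation}\label{eq:uniform}
 Z_k\dto\mathrm{Uniform}[0,1].
\end{equation}

\noindent\emph{(iv) Distance to the minimizer.} If $p\le2\gamma$, then
\[
 \limsup_{k\to\infty}\frac{\|\thh_k-\btheta^*\|}{(\log k/k)^{1/(2\gamma)}}
 \le(b_+/\mu)^{1/\gamma}\qquad\text{a.s.},
\]
with equality if $L(\btheta)-\Lstar\sim\mu\|\btheta-\btheta^*\|^\gamma$ as
$\btheta\to\btheta^*$. If $b<0$, then
$\|\thh_k-\btheta^*\|=O_{\Prob}((k\log k)^{-1/(2\gamma)})$.
\end{theorem}

For $c>2\sqrt2$, the Weibull limit in (i) is due to Zhou and Spall
\cite[Thm.~2]{zhouspall2026}; only its extension to all $c\ge0$ is new. The exact
constant in \eqref{eq:limsup} is at most half of their bound $2c\sigma$. The limit
\eqref{eq:uniform} also shows that, for their thresholds, no deterministic
multiple of $X_k$ has a limit law with mass in $(0,\infty)$ when $p\le2\gamma$.
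Otherwise $Z_k$ would lie in intervals of vanishing length with probability
bounded away from zero.

Limit laws are known for noise-free search \cite{dorea1986} and for nonsequential
search with equally many measurements at every point \cite{chia2013}. Without
noise, acceptance through a margin produces the $\delta$-exceedance records of
\cite{bala1996}. Park and Krug \cite{park2016} found phase transitions for such
records when the margin is negative and depends on the number of records. The
transition at $b=0$ has a different cause, namely selection bias.

\begin{proof}
We use Cram\'er's moderate deviation theorem \cite[Chap.~VIII, \S2]{petrov1975}.
For centered i.i.d.\ noise with a finite moment generating function and variance
$s^2>0$, it gives
\begin{equation}\label{eq:cramer}
 \Prob\bigl(\pm\sqrt j\,\xi_j/s>z\bigr)
 =\Phi(-z)\bigl[1+O\bigl((1+z)^3/\sqrt j\bigr)\bigr]
\end{equation}
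uniformly for $0\le z\le j^{1/6}$, where $\Phi$ is the standard normal
distribution function. The same holds with $\ge$ in place of $>$.

\proofpart{Part I: High dimensions}
Given \eqref{eq:oracle}, the argument of \cite{zhouspall2026} applies. With
$m=\lfloor k/\log k\rfloor$,
\[
 \min_{k_0\le j\le k}U_j\le X_k\le\min_{m\le j\le k}U_j+Cr_m.
\]
By A4(ii) and $U_{k_0}>0$, each minimum exceeds $x(ak)^{-1/\alpha}$ with
probability tending to $e^{-x^\alpha}$. If $\alpha>2$, then $k^{1/\alpha}r_m\to0$,
and the claim follows. From now on $\alpha\le2$.

\proofpart{Part II: The selection bias}
We first show that
\begin{equation}\label{eq:good}
 \Prob\bigl(V_j<(-\beta+\delta_j)r_j\bigr)
 \ge F(\delta_jr_j/2)\,\Prob\bigl(\xi_j<(-\beta+\delta_j/2)r_j\bigr)
 \ge\frac{\sqrt{\ell_j}}{Cj}.
\end{equation}
If $\alpha=2$, the first factor is of order $\sqrt{\ell_j}/j$ and the second tends
to one. If $\alpha<2$, the first factor is at least $j^{-\alpha/2}$. By
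\eqref{eq:cramer} and $\beta^2/(2s^2)=1-\alpha/2$, the second is then at least
$j^{\alpha/2-1}\exp(\ell_j^{3/4}/C)$. This proves \eqref{eq:good}.

We apply \eqref{eq:good} on short blocks, adapting a device from
\cite{zhouspall2026}. Let $k_n=\lceil\exp(n^{4/5})\rceil$, so that
$k_{n+1}/k_n-1$ and $\delta_{k_n}$ are both of order $n^{-1/5}$. The probability
that no $j\in(k_n,k_{n+1}]$ has $V_j<(-\beta+\delta_j)r_j$ is at most
$\exp(-n^{1/5}/C)$, which is summable. So for every large $k$ there is such a
$j\le k$ with $k/j=1+O(\delta_k)$. Inserting it in \eqref{eq:mono} gives
\begin{equation}\label{eq:level}
 Y_k\le(b+C\delta_k)r_k,\qquad A_k\le(-\beta+C\delta_k)r_k.
\end{equation}

In the other direction, \eqref{eq:cramer} and A4(ii) give
\begin{equation}\label{eq:chi}
 \begin{aligned}
 \chi_j&:=\Prob\bigl(U_j<3\sigma r_j,\ |\xi_j|>(\beta+\omega_j)r_j\bigr)
          +\Prob(|\xi_j|>2\sigma r_j)\\
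 &\le C\ell_jj^{-\alpha/2}\cdot j^{\alpha/2-1}
   \exp\bigl(-\ell_j^{1/5}/(2s^2)\bigr)+2j^{-2}
 =O(j^{-1}\ell_j^{-2}).
 \end{aligned}
\end{equation}
Both events therefore occur only finitely often. At a large acceptance time $T$,
\eqref{eq:level} gives $U_T<A_T-\xi_T<3\sigma r_T$, and hence
$|\xi_T|\le(\beta+\omega_T)r_T$. Thus
\[
 -(\beta+\omega_T)r_T\le\xi_T\le V_T<A_T\le(-\beta+C\delta_T)r_T,
\]
and consequently
\begin{equation}\label{eq:accepted}
 \xi_T,\ V_T,\ A_T=(-\beta+O(\delta_T))r_T,\qquad X_T=U_T=O(\delta_Tr_T).
\end{equation}
If $\alpha=2$, then $|\xi_T|\le\omega_Tr_T$, so \eqref{eq:decomp} and
\eqref{eq:noise} also give
\begin{equation}\label{eq:critnoise}
 Y_k-X_k=O(\omega_kr_k).
\end{equation}

\proofpart{Part III: The exact constant}
Since $X_k>0$ and $X_k\to0$, there are infinitely many acceptance times
$T_1<T_2<\cdots$. Write $T=I_k$ and
\[
 q_k:=\frac{Tr_T}{kr_k}=\sqrt{\frac{T\log T}{k\log k}}\le1.
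\]
By \eqref{eq:decomp}, \eqref{eq:noise}, and \eqref{eq:accepted},
$X_k/r_k=Y_k/r_k+\beta q_k+O(\delta_T)$. Also
$q_kX_k/r_k=(\ell_T/\ell_k)X_T/r_T$. Therefore
\begin{equation}\label{eq:key}
 X_k/r_k\le b+\beta q_k+O(\delta_T),\qquad q_kX_k/r_k=O(\delta_T).
\end{equation}
If $k+1$ is an acceptance time, the first relation is an equality, because then
$Y_k=A_{k+1}+\tau_k=(b+O(\delta_k))r_k$.

Along any subsequence on which $X_k/r_k$ is bounded away from zero, the second
relation forces $q_k\to0$. The first then gives $\limsup X_k/r_k\le b_+$, which
proves \eqref{eq:limsup} for $b\le0$. If $b>0$, take $k=T_{n+1}-1$. The equality
case gives $X_k/r_k\ge b/2$, hence $q_k=O(\delta_{T_n})$, and hence
\begin{equation}\label{eq:next}
 X_{T_n}=b\,r_{T_{n+1}}\bigl(1+O(\delta_{T_n})\bigr).
\end{equation}
So $X_k/r_k\to b$ along these $k$. This completes the proof of (i).

\proofpart{Part IV: The gap of an accepted candidate when $\alpha<2$}
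Let $\mathcal W_j:=\{w:|w+\beta r_j|\le\ell_j^{-1/5}r_j\}$ and
$\psi_j(w):=a\Gamma(\alpha+1)\lambda_j^{-\alpha}\Phi(\sqrt j\,w/s)$. Fix
$\vartheta\ge1$. We claim that, uniformly over $w\in\mathcal W_j$ and intervals
$J\subseteq[0,\infty)$,
\begin{equation}\label{eq:tilt}
 \Prob(\lambda_jU_j\in J,\ \vartheta U_j+\xi_j<w)
 =\psi_j(w)\bigl[\vartheta^{-\alpha}\Prob(G/\vartheta\in J)+o(1)\bigr].
\end{equation}
The same holds with $\le w$, and under A5 the term $o(1)$ is
$O(\ell_j^{-\kappa})$. From here on, $\kappa>0$ may decrease from line to line.

Write $\ell=\ell_j$, $z=-\sqrt j\,w/s$, and $z_0=\beta\sqrt\ell/s$, so that
$z/z_0=1+O(\ell^{-1/5})$. Given $\lambda_jU_j=v$, the second condition in
\eqref{eq:tilt} has probability
\[
 h(v):=\Prob\bigl(\sqrt j\,\xi_j/s<-z-\vartheta v/z_0\bigr).
\]
We use \eqref{eq:cramer}, the expansion
$\Phi(-z)=(2\pi)^{-1/2}z^{-1}e^{-z^2/2}(1+O(z^{-2}))$, and the inequality
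$\Phi(-z-u)\le e^{-zu}\Phi(-z)$ for $u\ge0$. They give
\[
 \frac{h(v)}{\Phi(-z)}=e^{-\vartheta v}\bigl(1+O(\ell^{-1/10})\bigr)
 \quad(v\le\ell^{1/10}),\qquad
 \frac{h(v)}{\Phi(-z)}\le2e^{-v/2}\quad(v\le\ell^2).
\]
For $v>\ell^2$ we have $h(v)\le h(\ell^2)\le e^{-\ell^3/C}$, which is negligible
because $\psi_j(w)\ge e^{-C\ell}$. By A4(ii),
$a^{-1}\lambda_j^\alpha\Prob(\lambda_jU_j<v)=v^\alpha(1+o(1))$ uniformly for
$0<v\le\ell^2$, with relative error $O(\ell^{-\kappa})$ under A5. Integration by
parts now shows that the left side of \eqref{eq:tilt} equals
\[
 a\lambda_j^{-\alpha}\Phi(-z)
 \Bigl[\int_Je^{-\vartheta v}\alpha v^{\alpha-1}\,dv+o(1)\Bigr],
\]
with the stated error under A5. This is \eqref{eq:tilt}.

\proofpart{Part V: Small thresholds}
Let $b<0$. Since $X_k\ge0$, \eqref{eq:key} gives
$\liminf q_k\ge-b/\beta=\rho^{-1/2}$. As $q_k^2\le I_k/k$, we have
$\limsup k/I_k\le\rho$. Fix $\vartheta>\rho$.

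The estimate at time $k$ was accepted and has also survived all later
comparisons. To account for both events, define for $k/\vartheta\le j\le k$
\[
 w_j:=\min\Bigl\{A_j,\ \min_{j\le i<k}
 \frac{i(V_{i+1}+\tau_i)-(e_{j+1}+\cdots+e_i)}j\Bigr\}.
\]
This variable is independent of $(U_j,\xi_j)$. While point $j$ is the current
estimate, $iY_i=j\xi_j+iU_j+e_{j+1}+\cdots+e_i$, and it survives the next comparison
exactly when $Y_i\le V_{i+1}+\tau_i$. Since $1\le i/j\le\vartheta$,
\[
 \{\vartheta U_j+\xi_j<w_j\}\subseteq\{I_k=j\}\subseteq\{V_j\le w_j\le A_j\}.
\]
By \eqref{eq:accepted}, the probability that $I_k\ge k/\vartheta$ and
$w_{I_k}\in\mathcal W_{I_k}$ tends to one. Put
$P_j:=\E[\psi_j(w_j)\mathbf 1\{w_j\in\mathcal W_j\}]$. Conditioning on $w_j$ and
applying \eqref{eq:tilt} to the two outer events gives, uniformly in $j$,
\begin{align*}
 \Prob(I_k=j)&\ge(\vartheta^{-\alpha}+o(1))P_j,\\
 \Prob(I_k=j,\ w_j\in\mathcal W_j,\ \lambda_jU_j\in J)&\le(\Prob(G\in J)+o(1))P_j.
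\end{align*}
The first line shows that $\sum_jP_j\le\vartheta^\alpha+o(1)$. Summing the second
and letting $\vartheta\downarrow\rho$, we find
\[
 \limsup_{k\to\infty}\Prob(\lambda_{I_k}X_k\in J)\le\rho^\alpha\Prob(G\in J).
\]
Finally, $1\le\lambda_k/\lambda_{I_k}=1/q_k\le\sqrt\rho+o(1)$. This proves
\eqref{eq:tight}, and for $\rho=1$ its two bounds give \eqref{eq:gamma}.

\proofpart{Part VI: Large thresholds and the spacing of acceptances}
In Parts VI--IX, $b>0$. Set $\pi_j(w):=\Prob(V_j<w)$, $t_n:=\log T_n$, and
$\Delta_n:=t_{n+1}-t_n$.

The process $(I_k,X_k,Y_k)$ is a Markov chain, which we now realize in a
convenient way. Take exponential variables $E_n$ with mean one and uniform
variables $B_n,B_n'$ on $(0,1)$, independent of each other, of the $e_j$, and of the
initial state. Starting from $T_{n-1}$, with $T_0=k_0$, run the rejection update
and let $T_n$ be the first $k$ with
\begin{equation}\label{eq:hazard}
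 \sum_{T_{n-1}<j\le k}-\log\bigl(1-\pi_j(A_j)\bigr)>E_n.
\end{equation}
Then draw $(X_{T_n},Y_{T_n})$ from the law of $(U_j,V_j)$ given $V_j<w$, evaluated
at $j=T_n$ and $w=A_{T_n}$. Specifically, $X_{T_n}$ is the $B_n$-quantile of the
first marginal, and $B_n'$ generates $Y_{T_n}$ given $X_{T_n}$. The transition
probabilities are unchanged, so the almost sure properties of the chain proved
above remain valid.

For $|w|\le2\sigma r_j$, \eqref{eq:cramer} gives
$\Prob(\xi_j<w-r_j/\ell_j)\ge\Prob(\xi_j<w)/C$. (For $w>0$ the left side is bounded
below by its value at $w=0$.) Hence
$\pi_j(w)\ge F(r_j/\ell_j)\Prob(\xi_j<w)/C$, and for all $x>0$,
\[
 \Prob(U_j\le x\mid V_j<w)
 \le\frac{\Prob(U_j\le x)\Prob(\xi_j<w)}{\pi_j(w)}\le C(x\ell_j/r_j)^\alpha.
\]
Eventually $B_n\ge n^{-2}$, and thus $X_{T_n}\ge r_{T_n}/(Ct_nn^{2/\alpha})$. Taking
logarithms in \eqref{eq:next} gives
\begin{equation}\label{eq:step}
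 \Delta_n-\log(1+\Delta_n/t_n)=2\log(b\,r_{T_n}/X_{T_n})+O(t_n^{-1/4}).
\end{equation}
The left side lies between $(1-1/t_n)\Delta_n$ and $\Delta_n$. The right side tends
to infinity by \eqref{eq:accepted}, so $\Delta_n\to\infty$ and $n=O(t_n)$. The lower
bound on $X_{T_n}$ then shows that the right side is $O(\log t_n)$. Hence
\begin{equation}\label{eq:spacing}
 \Delta_n\to\infty,\qquad\Delta_n=O(\log t_n).
\end{equation}
Together with \eqref{eq:next}, this gives
\begin{equation}\label{eq:saw}
 Z_k=\frac{t_{n+1}-\log k}{2\nu\log t_n}+o(1)
 \qquad\text{uniformly for }T_n\le k<T_{n+1}.
\end{equation}

\proofpart{Part VII: A random walk approximation}
Let $g$ be the quantile function of $G$, and define the i.i.d.\ variables
\[
 H_n:=\begin{cases}(s^2/\beta)\,g(B_n),&\alpha<2,\\[2pt]
 (3bE_n/(2a))^{1/3}\sqrt{B_n},&\alpha=2.\end{cases}
\]
Put $m_n:=\min\{E_n,1/E_n,B_n,1-B_n\}$, so that
$\Prob(m_n<\varepsilon)\le4\varepsilon$. Call $n$ \emph{regular} if
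$m_n\ge(\log t_n)^{-5}$. We claim that under A5, along regular $n$,
\begin{equation}\label{eq:jump}
 X_{T_n}=r_{T_n}t_n^{-\nu}H_n\bigl(1+O(t_n^{-\kappa})\bigr).
\end{equation}
Write $K=T_n$ and $t=t_n$.

\smallskip\noindent\emph{Case $\alpha<2$.} By \eqref{eq:accepted},
$A_K\in\mathcal W_K$. By \eqref{eq:tilt} with $\vartheta=1$, $\lambda_KX_K$ lies
between $g(B_n-Ct^{-\kappa})$ and $g(B_n+Ct^{-\kappa})$. Moreover,
\[
 (\log g)'(u)=\Gamma(\alpha)g(u)^{-\alpha}e^{g(u)}\le\frac C{u(1-u)}.
\]
Regularity therefore gives $\lambda_KX_K=g(B_n)(1+O(t^{-\kappa}))$. Since
$1/\lambda_K=(s^2/\beta)r_K/t$, this is \eqref{eq:jump}.

\smallskip\noindent\emph{Case $\alpha=2$.} Now $\beta=0$ and $b=c\sigma$. Chebyshev's
inequality and \eqref{eq:chi} give, for $w\le\sigma r_j$ and any interval $J$,
\begin{equation}\label{eq:sandwich}
 \begin{aligned}
 \Prob(U_j\in J,\ V_j<w)&\ge(1-s^2\ell_j^{-1/5})\,
   \Prob(U_j\in J,\ U_j<w-\omega_jr_j),\\
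 \Prob(U_j\in J,\ V_j<w)&\le\Prob(U_j\in J,\ U_j<w+\omega_jr_j)+\chi_j.
 \end{aligned}
\end{equation}
Define $x$ by $X_{T_{n-1}}=(b+x)r_K$. By \eqref{eq:next} and \eqref{eq:spacing},
$x=O(t^{-1/4})$, $T_{n-1}/K\to0$, and $\ell_j\sim t$ for $T_{n-1}<j\le K$. For these
$j$, \eqref{eq:critnoise} gives
\[
 A_j\pm\omega_jr_j=(b+x)r_K-\bigl(b+O(t^{-2/5})\bigr)r_j.
\]
Write $j=K(1-v)$. The last expression can be positive only if $v=O(t^{-1/4})$. In
that range $r_j/r_K=1+v/2+O(t^{-1/2})$, so it equals
$r_K[x-bv/2+O(t^{-2/5})]$. Since $Kr_K^2=t$, for bounded $x'$ we have
\[
 \sum_{i\ge0}ar_K^2\Bigl(x'-\frac{bi}{2K}\Bigr)_+^2
 =\frac{2at}{3b}(x')_+^3+O(r_K^2).
\]
Next, $\sum_{j>T_{n-1}}\chi_j=O(1/t)$. By \eqref{eq:level} and
\eqref{eq:sandwich}, each $\pi_j(A_j)$ in \eqref{eq:hazard} is $O(t/T_{n-1})$, which
is exponentially small in $t$. The overshoot of $E_n$ in \eqref{eq:hazard}, and
the relative error in replacing $-\log(1-\pi_j)$ by $\pi_j$, are equally small.
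Thus \eqref{eq:sandwich} with $J=\R$ and A5 yield
\[
 E_n+O(1/t)=\bigl(1+O(t^{-\kappa})\bigr)\frac{2at}{3b}
 \bigl(x+O(t^{-2/5})\bigr)_+^3.
\]
Because $n$ is regular and $2/5>1/3$, solving for $x$ gives
\[
 A_K=r_K\bigl(x+O(t^{-2/5})\bigr)
 =r_K\Bigl(\frac{3bE_n}{2at}\Bigr)^{1/3}\bigl(1+O(t^{-\kappa})\bigr).
\]
At $j=K$ and $w=A_K$, both $\omega_jr_j/w$ and $\chi_j/w^2$ are $O(t^{-\kappa})$. So
\eqref{eq:sandwich} gives $\Prob(U_j\le uw\mid V_j<w)=u^2+O(t^{-\kappa})$ uniformly
for $0\le u\le1$. Hence $X_K=A_K\sqrt{B_n}(1+O(t^{-\kappa}))$, which is
\eqref{eq:jump}.

\smallskip
In both cases, the variables $\zeta_n:=2\log(b/H_n)$ are i.i.d.\ with finite
positive variance. By \eqref{eq:step}, \eqref{eq:spacing}, and \eqref{eq:jump},
along regular $n$,
\begin{equation}\label{eq:walk}
 \Delta_n=2\nu\log t_n+\zeta_n+O(t_n^{-\kappa}).
\end{equation}
A5 entered only through the relative error in $F$. Without A5, the same
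computation gives \eqref{eq:jump} and \eqref{eq:walk} with $o(1)$ in place of
$O(t_n^{-\kappa})$, along the indices with $m_n\ge\varepsilon$, for any fixed
$\varepsilon>0$.

\proofpart{Part VIII: Logarithmic averages}
By \eqref{eq:spacing}, $n=O(t_n)$ and $t_n=O(n\log t_n)$, so $\log t_n\sim\log n$.
Fix a rational $\varepsilon\in(0,1/8)$. Along the indices with $m_n\ge\varepsilon$ we
have $\Delta_n\sim2\nu\log t_n$, and \eqref{eq:saw} gives
\[
 \sum_{T_n\le k<T_{n+1}}\frac{\mathbf 1\{Z_k\le x\}}k=(x+o(1))\Delta_n.
\]
By the strong law, the other indices have density at most $4\varepsilon$. It
follows that $t_n\ge(n\log n)/C$, and by \eqref{eq:spacing} those indices
contribute at most $C\varepsilon n\log n$ to $t_n$. Here $C$ does not depend on
$\varepsilon$. The last, incomplete interval contributes $o(t_n)$. Letting
$\varepsilon\downarrow0$ proves \eqref{eq:logavg}.

\proofpart{Part IX: The uniform limit}
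Assume A5. The steps in \eqref{eq:walk} have a large mean and a fixed variance. We
show that their fluctuations nevertheless accumulate enough to place $\log k$
uniformly within a step.

Write $\ell=\log k$ and $M=\log\ell$. Let $n_0$ be the first $n$ with
$t_n\ge\ell-M^4$, and put
\[
 n_1:=n_0+1,\qquad t^\circ:=M+2\log(b/X_{T_{n_0}}).
\]
The index $n_0$ is a stopping time for the filtration generated by the initial
state, all the $e_j$, and $(E_i,B_i,B_i')_{i\le n}$. Hence the pairs $(E_n,B_n)$,
$n\ge n_1$, retain their i.i.d.\ law and are independent of $t^\circ$. By
\eqref{eq:next} and \eqref{eq:spacing},
\[
 t_{n_1}=t^\circ+o(1),\qquad t^\circ=\ell-M^4+O(M).
\]
For $n_1\le n\le n_1+M^4$, \eqref{eq:spacing} gives $\log t_n=M+O(M^5/\ell)$. With
probability $1-O(1/M)$, all these $n$ have $m_n\ge(M/2)^{-5}$ and are therefore
regular. Put
\[
 D:=2\nu M+\E\zeta_1,\qquad S_i:=\sum_{n=n_1}^{n_1+i-1}(\zeta_n-\E\zeta_1).
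\]
Summing \eqref{eq:walk} and using $M^4\ell^{-\kappa}\to0$, we obtain
\begin{equation}\label{eq:sum}
 t_{n_1+i}=t^\circ+iD+S_i+o_{\Prob}(1)\qquad\text{uniformly for }0\le i\le M^4.
\end{equation}

Let $N:=\lfloor M^4/D\rfloor$, which is of order $M^3$. Then
$S_N=O_{\Prob}(M^{3/2})$, and Kolmogorov's inequality gives
$\max_{|i-N|\le M}|S_i-S_N|=O_{\Prob}(\sqrt M)$. At $i=N\pm\lfloor M\rfloor$,
\eqref{eq:sum} reads $t_{n_1+i}-\ell=\pm\lfloor M\rfloor D+O_{\Prob}(M^{3/2})$. So,
with probability tending to one, the level $\ell$ is crossed between these two
indices. Let $\Omega_k:=t_{n+1}-\ell$, where $T_n\le k<T_{n+1}$. Then
\begin{equation}\label{eq:phase}
 0<\frac{\Omega_k}D\le1+o_{\Prob}(1),\qquad
 \frac{\Omega_k}D\equiv\frac{t^\circ-\ell+S_N}D+o_{\Prob}(1)\pmod1.
\end{equation}
Let $\varphi$ be the characteristic function of $\zeta_1$. For each fixed integer
$m\ne0$, the independence of $S_N$ and $t^\circ$ gives
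\[
 \bigl|\E\exp\bigl(2\pi\mathrm i\,m(t^\circ-\ell+S_N)/D\bigr)\bigr|
 \le|\varphi(2\pi m/D)|^N\le\exp\bigl(-N/(CD^2)\bigr)\to0.
\]
By Weyl's criterion and \eqref{eq:phase}, the fractional part of $\Omega_k/D$
converges in distribution to the uniform law. For every $\varepsilon>0$, the
probability that $\Omega_k/D\ge1$ is at most $o(1)$ plus the probability that this
fractional part is below $\varepsilon$. It therefore tends to zero, and
$\Omega_k/D$ itself is asymptotically uniform. Since $D\sim2\nu M$, \eqref{eq:saw}
proves \eqref{eq:uniform}.

\proofpart{Part X: Distance to the minimizer}
By Theorem~\ref{thm:as} and A4(i), eventually
$\|\thh_k-\btheta^*\|\le(X_k/\mu)^{1/\gamma}$. Under the additional condition in
(iv), the two sides are asymptotically equivalent. Thus (iv) follows from
\eqref{eq:limsup} and \eqref{eq:tight}.
\end{proof}

\section{Photovoltaic Example}

We evaluate the results on the model of \cite[Sec.~IV-B]{zhouspall2026}. The
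simulated values quoted below come from that paper.

\smallskip\noindent\emph{Model and assumption checks.}
Candidates are uniform on the unit ball, $\|\btheta^*\|=1/2$, the search starts at
$-\btheta^*$, and
\[
 L(\btheta)=\min\{\|\btheta-\btheta^*\|^2,\ 1/4+\|\btheta+\btheta^*\|^2\}.
\]
The noise is Gaussian with $s=\sigma=0.1$. For $\eta<1/4$, the set $\{L<\eta\}$ is a
ball of radius $\sqrt\eta$ inside the domain, so $F(\eta)=\eta^{p/2}$. Thus A1--A5
hold with $\gamma=2$ and $\mu=a=1$.

\smallskip\noindent\emph{Rates with the original threshold.}
For $c=3$ and $p\le4$, the earlier bound on $\limsup X_k/r_k$ is $0.6$. The exact
value is $0.3-0.1\sqrt{2-p/2}$, or about $0.178$, $0.200$, $0.229$, and $0.300$ for
$p=1,2,3,4$. By \eqref{eq:uniform}, the median of $X_k/r_k$ tends to zero. It is
$(\log k)^{-1/2+o(1)}$ for $p\le3$ and $(\log k)^{-1/6+o(1)}$ for $p=4$. This agrees
qualitatively with the simulated medians for $p=2$, which fall from $0.108$ at
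$k=10^3$ to $0.047$ at $k=10^7$.

\smallskip\noindent\emph{Rates with a smaller threshold.}
For $p=2$ the critical value is $c=1$, and every $c\in[0,1)$ gives a gap of order
$(k\log k)^{-1/2}$ in probability. For $c=0$,
\[
 \Prob\bigl(10\sqrt{k\log k}\,X_k>x\bigr)\to e^{-x},\qquad x\ge0.
\]
The number of measurements is asymptotic to $k^2/2$ for every $c$, so this gain
also holds at matched budgets.

\section{Conclusions}

In low dimensions, the rate of blind random search with running averages is
decided by comparing the threshold coefficient $c\sigma$ with the selection bias
coefficient $s\sqrt{2-p/\gamma}$. For a larger threshold, their difference is the
exact almost sure constant, and the gap has a uniform limit law on a logarithmic
scale. A smaller threshold gives a faster rate, with a Gamma limit when it is
zero. Convergence itself needs no threshold.

Two questions remain open. For $0<c\sigma<\beta$ we have found the exact order of
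the gap but not its limit law. At the critical value $c\sigma=\beta$ we have shown
only that the gap is $o(\sqrt{\log k/k})$ almost surely.

\begin{thebibliography}{99}
\bibitem{spall2003} J.~C. Spall, \emph{Introduction to Stochastic Search and
Optimization}. Wiley, 2003.
\bibitem{devroye1976} L.~P. Devroye, ``On the convergence of statistical
search,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~SMC-6, no.~1, pp.~46--56,
1976.
\bibitem{devroye2002} L.~Devroye and A.~Krzy\.zak, ``Random search under additive
noise,'' in \emph{Modeling Uncertainty}. Kluwer, 2002, pp.~383--417.
\bibitem{zhoujiang2026} Z.~Zhou and X.~Jiang, ``Blind random search with noisy
loss measurements: Averaging, thresholding, and almost sure convergence,''
arXiv:2609.04636, 2026.
\bibitem{zhouspall2026} Z.~Zhou and J.~C. Spall, ``Blind random search with noisy
measurements: Almost sure convergence and convergence rates,'' arXiv:2610.33302,
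2026.
\bibitem{carpentier2015} A.~Carpentier and M.~Valko, ``Simple regret for
infinitely many armed bandits,'' in \emph{Proc. ICML}, 2015, arXiv:1505.04627.
\bibitem{dorea1986} C.~C.~Y. D\'orea, ``Limiting distribution for random
optimization methods,'' \emph{SIAM J. Control Optim.}, vol.~24, no.~1,
pp.~76--82, 1986.
\bibitem{chia2013} Y.~L. Chia and P.~W. Glynn, ``Limit theorems for
simulation-based optimization via random search,'' \emph{ACM Trans. Model.
Comput. Simul.}, vol.~23, no.~3, Art.~16, 2013.
\bibitem{bala1996} N.~Balakrishnan, K.~Balasubramanian, and S.~Panchapakesan,
``$\delta$-exceedance records,'' \emph{J. Appl. Statist. Sci.}, vol.~4,
pp.~123--132, 1996.
\bibitem{park2016} S.-C. Park and J.~Krug, ``$\delta$-exceedance records and
random adaptive walks,'' arXiv:1603.05102, 2016.
\bibitem{petrov1975} V.~V. Petrov, \emph{Sums of Independent Random Variables}.
Springer, 1975.
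\end{thebibliography}
\end{document}
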